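\documentclass[11pt]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\iso}{\mathsf{iso}}

\begin{document}

\title[Element-wise Formulas of Spatial Ensemble Logic]{Element-wise Formulas
of Spatial Ensemble Logic: The Windows Definable without Negation or Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial Ensemble Logic is a modal logic over $\R^k$ whose operators are
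translation, and dilation and erosion by open balls. Its records are finite
lists of geometric elements. A formula built from an atomic proposition by
disjunction, displacement and bounded existence can be evaluated on each
element separately. We ask which other formulas have this property. On a record
of points, such a formula tests whether the record meets a certain set, its
window. The main result determines these windows, in every dimension, for
formulas in one atomic proposition without negation or variables. A nonempty
set occurs if and only if it is bounded and \emph{locally} a finite union of
open balls and points. Each such window is defined under all interpretations by
a formula without negation or bounded universality. On the line nothing new
arises. For $k\geq2$ conjunction creates new element-wise operators, such as
dilation by a punctured ball, while the only nonempty open convex windows are
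balls. For $k\geq2$ negation gives more: it defines the window formed by a ball
with a circular arc removed. Hence Lyndon's positivity theorem fails for the
variable-free logic in these dimensions. We do not classify the windows
definable with negation.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An annotated image may describe a vessel or a lesion by thousands of small
elements. Some queries can be answered by looking at these elements one at a
time. To find the points near a vessel, one thickens each element and collects
the results. The work can be divided among the elements, and adding an element
does not invalidate earlier work. Other queries, such as whether a given ball
is covered, depend on several elements at once.

\emph{Spatial Ensemble Logic} (SEL), introduced by Zhang~\cite{zhang}, is a
language for both kinds of query. Besides Boolean connectives and quantifiers
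it has displacement $\varphi_c$, bounded existence $\Diamond_r\varphi$ and
bounded universality $\Box_r\varphi$. The last two inspect the open ball of
radius $r$ about the point of evaluation. Zhang shows that formulas built by
disjunction, displacement and bounded existence act element by element, and
that conjunction and bounded universality in general make the elements
interact~\cite[Sections~4.3 and~9.2]{zhang}. That paper does not ask for a
converse. \emph{Are there other formulas that can be evaluated element by
element, and what do they compute?}

We answer this question for formulas in one atomic proposition $p$ without
negation or variables. An operator that commutes with translations and with all
unions has the form $\Diamond_Wp$, which holds at $a$ if $p$ holds somewhere in
$a+W$. The problem is to find the windows $W$ that occur. Zhang's fragment
gives the finite unions of open balls and points. The corresponding theorem for
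Kripke frames~\cite{vanbenthem} suggests that there are no others.

There are others when $k\geq2$. The statement ``$p$ holds at some \emph{other}
point at a distance less than $1$'' has a punctured ball as its window. This is
not a finite union of balls and points, because a smaller ball inside the unit
ball reaches the unit sphere in at most one point. Yet the statement can be
expressed without negation. The formula advances in short steps, and after each
step a conjunction checks approximately that an occurrence of $p$ still lies
ahead. The approximate checks combine to an exact result.

The main theorem says that this device accounts for everything. The windows
that occur are the bounded sets that look like a finite union of open balls and
points \emph{in a neighbourhood of each point} (Theorem~\ref{thm:main}).

\subsection{Contributions}
There are three groups of results. Formulas have no variables throughout.
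\begin{enumerate}[label=(\arabic*)]
\item \emph{New element-wise formulas} (Section~\ref{sec:construction}). Every
nonempty bounded set that is locally a finite union of open balls and points is
the window of a formula built by $\wedge$, $\vee$, displacement and $\Diamond$.
The formula is correct under every interpretation.
\item \emph{The converse} (Sections~\ref{sec:descent}
and~\ref{sec:structure}). No other nonempty window arises from a formula
without negation. This holds even if $\Box$ is allowed and the formula is only
required to act element by element on finite sets of points.
\item \emph{The effect of negation} (Section~\ref{sec:negation}). For $k\geq2$
there is a formula that commutes with all unions, and so is monotone, but
differs from every formula without negation on some finite set of points
(Theorem~\ref{thm:lyndon}).
\end{enumerate}

\subsection{Related work}
\emph{Ensemble Logic.} The closest work is~\cite{zhang}. We use its semantics
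and its observation radius. Its argument that a ball is not a finite union of
smaller balls reappears in Corollary~\ref{cor:dimension}.

\emph{Preservation theorems.} Van Benthem~\cite{vanbenthem} proved that, over
all Kripke frames, a modal formula commutes with arbitrary unions in $p$
exactly when it is equivalent to a disjunction of chains of diamonds that end
in $p$, with side conditions not involving $p$. Fontaine and
Venema~\cite{fontaine} treat the $\mu$-calculus. Lyndon~\cite{lyndon} proved
that monotone first-order formulas are equivalent to positive ones, and Ajtai
and Gurevich~\cite{ajtai} showed that this fails on finite structures. Recent
work studies modal preservation on finite models~\cite{bcy} and positivity in
particular modal logics~\cite{dvorkin}. Here the frame is Euclidean space
alone. Fewer models give more equivalences, and the characterization becomes
geometric.

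\emph{Mathematical morphology.} An increasing translation-invariant operator is
an intersection of dilations, usually of infinitely many~\cite{matheron,serra}.
Structuring elements are classically decomposed by unions and Minkowski
sums~\cite{serra,zhuang}. Theorem~\ref{thm:main} identifies the dilations that
can be computed exactly by a finite expression in unions, intersections,
translations, and dilations and erosions by open balls. We know of no earlier
characterization of them. Complements of unions of balls of a fixed radius,
which occur in our proof, are studied in~\cite{lmv}.

\emph{Formula lower bounds.} Lemma~\ref{lem:descent} follows a branch of a
formula on which an accepted and a rejected input differ. This is the idea of
the game of Karchmer and Wigderson~\cite{kw}. We add an orthogonal map that
twists one of the two evaluations against the other.

\subsection{Organization}
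Section~\ref{sec:framework} gives the definitions and states the main theorem.
Sections~\ref{sec:construction}--\ref{sec:negation} prove the three
contributions in turn. Section~\ref{sec:discussion} describes their limits.

\section{Element-wise Formulas over Euclidean Space}\label{sec:framework}

\subsection{Syntax and semantics}
We use the standard norm $|\cdot|$ and the standard basis $e_1,\ldots,e_k$ of
$\R^k$. Other metric matrices reduce to this case by a change of
coordinates~\cite[Section~2.4]{zhang}. Open and closed balls are written
$B(c,r)$ and $D(c,r)$. A closed ball may have radius $0$.

A \emph{formula} will always mean a constant formula of SEL in one atomic
proposition:
\[
\varphi,\psi::=p\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid
\varphi_c\mid\Diamond_r\varphi\mid\Box_r\varphi\qquad(c\in\R^k,\ r>0).
\]
We allow real constants; Section~\ref{subsec:scope} returns to algebraic ones.
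Write $\varphi(S)$ for the set of points at which $\varphi$ holds when $p$
holds exactly on $S$. Thus $p(S)=S$, the connectives are the set operations,
and
\begin{gather*}
\varphi_c(S)=\varphi(S)-c,\qquad
(\Diamond_r\varphi)(S)=\{a\mid B(a,r)\cap\varphi(S)\neq\emptyset\},\\
(\Box_r\varphi)(S)=\{a\mid B(a,r)\subseteq\varphi(S)\}.
\end{gather*}
These operators commute with translations. Two formulas are \emph{equivalent}
if they agree on all sets $S$. Every formula has a finite \emph{observation
radius} $\ell$: whether $a\in\varphi(S)$ depends only on
$S\cap D(a,\ell)$~\cite[Section~4.6]{zhang}.

A formula is \emph{positive} if it contains no negation. It is then monotone in
$S$ and fixes $\emptyset$ and $\R^k$. A formula is \emph{disjunctive} if it is
built from $p$ by $\vee$, displacement and $\Diamond$.

\subsection{Windows}
\begin{defi}[Element-wise formula, window]\label{def:window}
A formula $\varphi$ is \emph{element-wise on balls} if
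\[
\varphi(E_1\cup\cdots\cup E_n)=\varphi(E_1)\cup\cdots\cup\varphi(E_n)
\]
for all $n\geq0$ and all closed balls $E_i$. It is \emph{element-wise on
points} if this holds whenever the $E_i$ are singletons. It is \emph{completely
additive} if it commutes with all unions of arbitrary sets. The \emph{window}
of $\varphi$ is
\[
W_\varphi:=\{x\mid 0\in\varphi(\{x\})\}.
\]
For $W\subseteq\R^k$, the operator $\Diamond_Wp$ maps $S$ to
$\{a\mid(a+W)\cap S\neq\emptyset\}$.
\end{defi}

\noindent
We have $y\in\varphi(\{x\})$ exactly when $x\in y+W_\varphi$. The window of $p$
is $\{0\}$, the connectives act on windows as set operations, and
\[
W_{\varphi_c}=c+W_\varphi,\qquad W_{\Diamond_r\varphi}=W_\varphi+B(0,r),\qquad
W_{\Box_r\varphi}=\{w\mid B(w,r)\subseteq W_\varphi\}.
\]
So windows are semi-algebraic, by the Tarski--Seidenberg theorem. They are
bounded if $\varphi(\emptyset)=\emptyset$. For positive $\psi$, monotonicity
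gives
\begin{equation}\label{eq:miss}
y\notin\psi(S)\quad\Longrightarrow\quad(y+W_\psi)\cap S=\emptyset .
\end{equation}
The disjunctive formulas define exactly the operators $\Diamond_Wp$ in which
$W$ is a nonempty finite union of open balls and points.

\begin{prop}[Additivity]\label{prop:additive}
\leavevmode
\begin{enumerate}
\item A formula $\varphi$ is completely additive if and only if it is
equivalent to $\Diamond_{W_\varphi}p$. For positive $\varphi$, this holds if
and only if $0\notin\varphi(\R^k\setminus W_\varphi)$.
\item A positive formula without $\Box$ that is element-wise on points is
completely additive.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Every set is the union of its singletons, which gives the first assertion.
If $\varphi$ is positive, it holds at $0$ on every set that meets $W_\varphi$.
It fails on all other sets exactly when it fails on the largest of them.
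(ii) By induction on the formula, $a\in\varphi(S)$ implies $a\in\varphi(S')$
for some finite $S'\subseteq S$.
\end{proof}

\subsection{The main theorem}
\begin{defi}[Local ball union]
A bounded set $W\subseteq\R^k$ is a \emph{local ball union} if every point of
$\R^k$ has a neighbourhood $N$ such that $W\cap N=V\cap N$ for some finite,
possibly empty, union $V$ of open balls and points.
\end{defi}

\noindent
The balls of $V$ may leave $W$ outside $N$.

\begin{exa}[A puncture and a cavity]\label{ex:cavity}
The punctured ball $B(0,1)\setminus\{0\}$ is a local ball union. Near the
origin it agrees with the union of the $2k$ balls $B(\pm e_j,1)$. A second
example is
\[
W_\ast:=B(0,1)\cap\bigcup_{j,\pm}B\bigl(\pm\sqrt k\,e_j,\sqrt{k-1/2}\bigr).
\]
A unit vector has a coordinate of modulus at least $1/\sqrt k$, so its squared
distance from one of the $2k$ centres is at most $k-1$. Hence $W_\ast$ agrees
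with $B(0,1)$ near the unit sphere, and with the union of the $2k$ balls inside
it. It omits a neighbourhood of the origin.
\end{exa}

\begin{thm}[Windows of positive formulas]\label{thm:main}
Let $k\geq1$. For a nonempty set $W\subseteq\R^k$ the following are equivalent.
\begin{enumerate}
\item $W$ is a local ball union.
\item Some positive formula without $\Box$ is equivalent to $\Diamond_Wp$.
\item $W$ is the window of a positive formula that is element-wise on balls.
\item $W$ is the window of a positive formula that is element-wise on points.
\end{enumerate}
\end{thm}

\noindent
Clearly (ii) implies (iii), and (iii) implies (iv).
Section~\ref{sec:construction} proves that (i) implies (ii).
Sections~\ref{sec:descent} and~\ref{sec:structure} prove that (iv) implies (i).

\section{Localizing a Ball by Conjunction}\label{sec:construction}

We need a formula that searches only the part of a ball $B$ near a given point.
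The conjunction of two bounded existences does not do this, because its
conjuncts may use different witnesses. The following construction is exact
along the boundary of $B$ and approximate elsewhere.

\begin{lem}[Guarded steps]\label{lem:guard}
Let $B$ be an open ball that meets $B(z,\eta)$. There is a positive formula
$\chi$ without $\Box$ such that, for every $S\subseteq\R^k$,
\[
S\cap B\cap B(z,\eta)\neq\emptyset\ \Longrightarrow\ 0\in\chi(S)\
\Longrightarrow\ S\cap B\cap B(z,3\eta)\neq\emptyset .
\]
\end{lem}
\begin{proof}
By displacement and scaling we may take $B=B(0,1)$. Put $C:=B\cap B(z,\eta)$.
Choose an integer $n\geq2$ with $(1+|z|)/n\leq\eta/4$, and let
$\delta:=\min\{\eta/4,\eta^2/(16n)\}$. For $0\leq j<n$, cover the set
$(1-j/n)C$ by finitely many open balls of radius $\delta$ with centres in that
set. Let $G_j$ be their union, so that $\Diamond_{G_j}p$ is given by a
disjunctive formula. Define
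\[
\chi_n:=p,\qquad\chi_j:=\Diamond_{G_j}p\wedge\Diamond_{1/n}\chi_{j+1},\qquad
\chi:=\chi_0 .
\]
If $x\in S\cap C$, then $(j/n)x\in\chi_j(S)$ by downward induction on $j$. This
proves the first implication.

Now let $0\in\chi(S)$. There are points $y_j\in\chi_j(S)$ with $y_0=0$ and
$|y_{j+1}-y_j|<1/n$. In particular $y_n\in S\cap B$, and we are done if
$|y_n-z|<3\eta$. Otherwise the numbers $|y_j-(j/n)z|$ pass from $0$ to at least
$3\eta$ in steps of at most $\eta/4$. For some $0<j<n$ and $\lambda:=j/n$ we
therefore have
\[
\tfrac32\eta\leq|y_j-\lambda z|\leq\tfrac74\eta .
\]
The first conjunct of $\chi_j$ supplies $s\in S$ and $x\in C$ such that $s$ is
at a distance less than $\delta$ from $q:=y_j+(1-\lambda)x$. Since
$|q-z|\leq\frac74\eta+\eta$, we have $|s-z|<3\eta$.

It remains to show that $s\in B$. The point $v:=y_j/\lambda$ lies in $B$, and
$|v-x|\geq|y_j-\lambda x|\geq\eta/2$. As $\lambda(1-\lambda)\geq1/(2n)$,
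\[
|q|^2=\lambda|v|^2+(1-\lambda)|x|^2-\lambda(1-\lambda)|v-x|^2
<1-\frac{\eta^2}{8n}.
\]
Thus $|q|<1-\delta$, and $|s|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(i)} implies \textup{(ii)}]
For each $z$ in the closure of $W$, choose $\eta_z>0$ and a finite union $V_z$
of open balls and points that agrees with $W$ on $B(z,3\eta_z)$. Finitely many
of the balls $B(z,\eta_z)$ cover $W$. For each of these, take the formula of
Lemma~\ref{lem:guard} for every ball of $V_z$ that meets $B(z,\eta_z)$. Take
also $p_c$ for each of the finitely many additional points $c$ of $V_z$ that
lie in $B(z,\eta_z)$. If $S$ meets $W$, one of these formulas holds at $0$. If
one of them holds at $0$, then $S$ meets some
$V_z\cap B(z,3\eta_z)\subseteq W$. By translation invariance their disjunction
is equivalent to $\Diamond_Wp$.
\end{proof}

\section{Descending through a Positive Formula}\label{sec:descent}

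For the converse we extract geometric information from the branches of a
formula. This section obtains two restrictions on the boundary of a window: a
mirror symmetry and a sign condition on curvature.

\subsection{The twisted descent}
A \emph{branch} of a formula is a path in its syntax tree from the root to an
occurrence of $p$. Its \emph{offset} is the sum of the displacements on it. A
formula has finitely many offsets.

\begin{lem}[Descent]\label{lem:descent}
Let $\psi$ be positive, $y\notin\psi(S)$ and $w\in W_\psi$, and let $g$ be an
orthogonal linear map. There are a branch of $\psi$, with offset $c$ and with
bounded modalities of lengths $r_1,\ldots,r_m$ counted from the root, and
vectors $u_i$ with $|u_i|<r_i$, such that the following hold for $x_0:=y+w$ and
$x_i:=x_{i-1}+gu_i-u_i$.
\begin{enumerate}
\item $w=c+u_1+\cdots+u_m$, and $x_m=y+c+g(w-c)$ is not in $S$.
\item The ball $B_i$ is disjoint from $S$, where
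\[
B_i:=\begin{cases}B(x_{i-1}-u_i,r_i)&\text{if the $i$-th modality is }\Diamond,\\
B(x_{i-1}+gu_i,r_i)&\text{if it is }\Box.\end{cases}
\]
In both cases $x_{i-1}\in B_i$.
\item If the $i$-th modality heads the subformula $\Box_{r_i}\psi'$, and $d$ is
the sum of the displacements above it, then $y':=y+d+g(u_1+\cdots+u_i)$
satisfies $y'\notin\psi'(S)$ and $B_i\subseteq y'+W_{\psi'}$.
\end{enumerate}
\end{lem}
\begin{proof}
We move down the tree, keeping a triple $(\psi,y,w)$ with $y\notin\psi(S)$ and
$w\in W_\psi$. At a conjunction, choose a conjunct that fails at $y$. At a
disjunction, choose a disjunct whose window contains $w$. At $\psi'_{c'}$, pass
to $(\psi',y+c',w-c')$. None of these steps changes $y+w$.

At $\Diamond_r\psi'$, choose $u$ with $|u|<r$ and $w-u\in W_{\psi'}$. The
formula $\psi'$ fails throughout $B(y,r)$, so $B(y+w-u,r)$ misses $S$
by~\eqref{eq:miss}. At $\Box_r\psi'$, choose $u$ with $|u|<r$ and
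$y+gu\notin\psi'(S)$. Here $B(w,r)\subseteq W_{\psi'}$, so $B(y+w+gu,r)$ lies
in $y+gu+W_{\psi'}$ and misses $S$. In both cases pass to $(\psi',y+gu,w-u)$.

After $i$ bounded modalities the sum of the two vectors is $x_i$. The descent
ends in the triple $(p,x_m,0)$, which gives (i).
\end{proof}

\subsection{Limits of descents}
From here to the end of Section~\ref{subsec:boundary}, $\varphi$ is a positive
formula that is element-wise on points. On the line every bounded
semi-algebraic set is a local ball union, so we assume $k\geq2$. Put
\[
W:=W_\varphi,\qquad U:=\intr W,\qquad Y:=\R^k\setminus U .
\]
Then $Y$ is the closure of $\R^k\setminus W$. The hypothesis says that
$0\notin\varphi(S)$ for every finite $S$ disjoint from $W$. So
Lemma~\ref{lem:descent} applies to $\varphi$ and any such $S$, with $y=0$ and
any $w\in W$. We call this a \emph{descent from $w$}.

A sequence of finite sets $S_n\subseteq\R^k\setminus W$ is \emph{exhausting} if
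every point of $Y$ is a limit of points $s_n\in S_n$. Such sequences exist. The
property survives passage to a subsequence, and the addition to each $S_n$ of a
point outside $W$. A unit vector $e$ is a \emph{two-sided tangent} of $Y$ at
$z\in Y$ if both $e$ and $-e$ are limits of $(y-z)/|y-z|$ for points $y\to z$
in $Y$.

\begin{lem}[Empty balls]\label{lem:limit}
Let $(S_n)$ be exhausting. Suppose that $B(b_n,r)$ misses $S_n$ and contains
$x_n$, where $x_n\to z$. Then $B(b,r)\subseteq U$ for every limit point $b$ of
$(b_n)$. If $z\in Y$, then $|b-z|=r$, and $\ip{b_n-x_n}{e}\to0$ for every
two-sided tangent $e$ of $Y$ at $z$.
\end{lem}
\begin{proof}
A point of $Y\cap B(b,r)$ would put a point of $S_n$ into $B(b_n,r)$ for some
large $n$. If $z\in Y$, it follows that $z$ lies on the boundary of $B(b,r)$.
Since this ball misses $Y$, we have $\ip{b-z}{\pm e}\leq0$.
\end{proof}

Let $z$ be in the closure of $W$. Take descents with $g=I$ from points of $W$
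that tend to $z$, using an exhausting sequence. Along a subsequence the branch
is constant and the vectors converge. We obtain a \emph{limit descent} at $z$:
\begin{equation}\label{eq:limit}
z=c+u_1+\cdots+u_m,\qquad|u_i|\leq r_i,\qquad B(z\mp u_i,r_i)\subseteq U,
\end{equation}
with the sign $-$ for $\Diamond$ and $+$ for $\Box$. If $z\in Y$, then
$|u_i|=r_i$, and each $u_i$ is orthogonal to all two-sided tangents at $z$.

\subsection{Reflections}
\begin{lem}[Mirror symmetry]\label{lem:mirror}
Let $e$ be a two-sided tangent of $Y$ at $z$. In a neighbourhood of $z$, the
set $Y$ is invariant under reflection in the hyperplane through $z$ orthogonal
to $e$.
\end{lem}
\begin{proof}
Let $gv:=v-2\ip ve e$. If the claim fails, there are $x^n\in U$ with $x^n\to z$
whose mirror images $\bar x^n:=z+g(x^n-z)$ lie in $Y$. As $U$ is open, we can
perturb $x^n$ so that $\bar x^n\notin W$. Choose an exhausting sequence with
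$\bar x^n\in S_n$, and descend from $x^n$ with the map $g$. We may assume that
the branch does not depend on $n$.

We show by induction on $i$ that $x_i^n\to z$ and $\ip{u_i^n}{e}\to0$. If
$x_{i-1}^n\to z$, then Lemma~\ref{lem:limit}, applied to the balls $B_i^n$,
gives $\ip{u_i^n}{e}\to0$ for either kind of modality. Hence
$x_i^n=x_{i-1}^n-2\ip{u_i^n}{e}e\to z$.

From $x^n=c+\sum_iu_i^n$ we now get $\ip{z-c}{e}=0$. So the descent ends at
$c+g(x^n-c)=\bar x^n\in S_n$, contrary to Lemma~\ref{lem:descent}(i).
\end{proof}

\subsection{Rotations}
The \emph{curvature vector} of a smooth arc is its second derivative with
respect to arc length. If the arc lies on a sphere about $c$, then
differentiating twice shows that its unit tangent $e$ and its curvature vector
$\kappa$ at a point $z$ satisfy
\begin{equation}\label{eq:sphere}
\ip{c-z}{e}=0,\qquad\ip{c-z}{\kappa}=1 .
\end{equation}

\begin{lem}[Curvature]\label{lem:curvature}
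Every smooth arc $\Gamma\subseteq\partial U$ has a point $z$ at which
$\kappa\neq0$ and $z-\varepsilon\kappa\in Y$ for all sufficiently small
$\varepsilon>0$.
\end{lem}
\begin{proof}
\emph{The point.} For each offset $c$ of $\varphi$, consider the continuous
function $\ip{\Gamma(t)-c}{\Gamma'(t)}$. The boundary of its zero set is
nowhere dense. Choose an interior point $z$ of the arc at which each of these
finitely many functions is nonzero or locally zero. The unit tangent $e$ at $z$
is a two-sided tangent of $Y$. Call an offset $c$ \emph{admissible} if
$\ip{c-z}{e}=0$. By the choice of $z$, admissible offsets
satisfy~\eqref{eq:sphere}. A limit descent at $z$ has an admissible offset, so
$\kappa\neq0$.

Let $\nu:=-\kappa/|\kappa|$, and let $E$ be the plane spanned by $e$ and $\nu$.
By~\eqref{eq:sphere}, \emph{all admissible offsets have the same orthogonal
projection onto $E$}, and $\ip{z-c}{\nu}=1/|\kappa|$ for each of them.

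\emph{A first descent.} Suppose that $x^n:=z+\varepsilon_n\nu\in U$ for some
positive $\varepsilon_n\to0$. Choose an exhausting sequence in which $S_n$
contains a point $s_n$ with $|s_n-z|\leq\varepsilon_n^2$. Descend from $x^n$
with $g=I$, and pass to a limit descent~\eqref{eq:limit} with offset $c$. The
ball $B_i^n$ contains $x^n$ and not $s_n$, so its centre $b$ satisfies
$\ip{b-\frac12(x^n+s_n)}{x^n-s_n}>0$. Dividing by $\varepsilon_n$ and passing
to the limit gives $\ip{u_i}{\nu}\leq0$ whenever the $i$-th modality is
$\Diamond$.

Put $\rho_i:=\ip{u_{i+1}+\cdots+u_m}{\nu}$. Then $\rho_m=0$ and
$\rho_0=1/|\kappa|>0$. Fix $i$ with
\begin{equation}\label{eq:cross}
\rho_i\leq0<\rho_{i-1}.
\end{equation}
Since $\ip{u_i}{\nu}>0$, the $i$-th modality heads a subformula
$\Box_{r_i}\psi'$. By Lemma~\ref{lem:descent}(iii), the points
$y^n:=d+u_1^n+\cdots+u_i^n$ satisfy
\[
y^n\notin\psi'(S_n),\qquad B_i^n\subseteq y^n+W_{\psi'} .
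\]

\emph{A second descent.} Let $q\in B_i^n$, and let $g$ be a rotation of $E$
that fixes $E^\perp$. Apply Lemma~\ref{lem:descent} to $\psi'$, $S_n$, $y^n$,
$w:=q-y^n$ and $g$. It gives an offset $c'$ of $\psi'$ and vectors $u_j'$ with
\begin{equation}\label{eq:second}
q=d+c'+\sum_{j\leq i}u_j^n+\sum_ju_j',\qquad
y^n+c'+g(q-y^n-c')\notin S_n .
\end{equation}
Note that $d+c'$ is an offset of $\varphi$.

There is $\delta>0$ such that $d+c'$ is admissible whenever $n>1/\delta$,
$|q-z|<\delta$ and $\|g-I\|<\delta$. Indeed, along any sequence of such
descents with $n\to\infty$, $q\to z$ and $g\to I$, all the intermediate points
tend to $z$. Lemma~\ref{lem:limit} then gives $\ip{u_j'}{e}\to0$, and also
$\ip{u_j^n}{e}\to0$. By~\eqref{eq:second}, $\ip{d+c'-z}{e}\to0$. As there are
finitely many offsets, this number is eventually zero.

The second expression in~\eqref{eq:second} depends on $c'$ only through its
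projection onto $E$. If $d+c'$ is admissible, we may therefore replace $c'$ by
$c-d$. The expression becomes $R_n(q):=o^n+g(q-o^n)$, where $o^n:=y^n+c-d$ does
not depend on $q$. Thus $R_n(B_i^n\cap B(z,\delta))$ misses $S_n$ for all large
$n$. The points $o^n$ tend to $o:=z-u_{i+1}-\cdots-u_m$. With
$R(q):=o+g(q-o)$, and since $(S_n)$ is exhausting, we conclude that
\begin{equation}\label{eq:rotated}
R\bigl(B(z+u_i,r_i)\cap B(z,\delta)\bigr)\cap Y=\emptyset
\qquad\text{whenever }\|g-I\|<\delta .
\end{equation}

\emph{The contradiction.} Take a rotation $g$ through a nonzero angle so small
that $\|g-I\|<\delta$, $z\in R(B(z,\delta))$ and $\ip{g\nu}{e}\neq0$. Let
$b:=R(z+u_i)$ be the centre of the rotated ball. The vectors $b-z$ and $u_i$
have the same component in $E^\perp$. Their components in $E$ are
\[
-\rho_i\nu+\rho_{i-1}\,g\nu\qquad\text{and}\qquad(-\rho_i+\rho_{i-1})\nu .
\]
By~\eqref{eq:cross} and the triangle inequality, $|b-z|\leq|u_i|=r_i$. Moreover
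$\ip{b-z}{e}\neq0$. So $B(b,r_i)$ contains points of $\Gamma$ arbitrarily close
to $z$. They lie in $Y$, which contradicts~\eqref{eq:rotated}.
\end{proof}

\section{The Local Structure of a Window}\label{sec:structure}

We now turn these restrictions into a description of $W$. Besides the lemmas
above, we use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item An infinite semi-algebraic set is, near one of its points, a smooth
manifold of positive dimension.
\item If a semi-algebraic set is the closure of its interior, then the points
near which it is one closed side of a smooth hypersurface are dense in its
boundary.
\item An unbounded finite Boolean combination of half-spaces contains a ray.
\item A closed, connected, locally convex subset of $\R^k$ is convex.
\end{enumerate}
The first two follow from semi-algebraic stratification~\cite[Chapter~9]{bcr}.
The third follows by splitting the set into relatively open convex polyhedra.
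The fourth is the Tietze--Nakajima theorem~\cite{tietze,valentine}.

\subsection{The boundary is spherical}
\begin{lem}[Regularity]\label{lem:regular}
\leavevmode
\begin{enumerate}
\item For some $r_0>0$, every point of the closure of $U$ lies in a closed ball
of radius $r_0$ whose interior is contained in $U$.
\item If $U$ agrees, near a point of a sphere, with one side of that sphere,
then this is the inner side.
\item $Y$ consists of the closure of its interior and finitely many isolated
points.
\item $\partial U$ is contained in a finite union of spheres.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $r_0$ be at most every length in $\varphi$. If $z\in U$ is not an
offset, a limit descent at $z$ has $m\geq1$, and~\eqref{eq:limit} supplies the
ball. These points are dense in the closure of $U$, and the property passes to
limits.

(ii) Apply Lemma~\ref{lem:curvature} to a short arc of a great circle.

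(iii) The part of $Y$ outside the closure of $\intr Y$ is relatively open in
$Y$ and lies in $\partial U$. If it is infinite, then by (F1) the set $Y$
agrees near some point with a manifold $M\subseteq\partial U$ of positive
dimension. Lemma~\ref{lem:curvature}, applied to an arc in $M$, shows that $M$
contains a straight segment. On this segment $\kappa=0$, which the same lemma
forbids.

(iv) Suppose that $Y$ is, near $z$, one closed side of a smooth hypersurface,
with unit normal $\nu$ pointing into $Y$. In a limit descent at $z$ all the
balls are tangent to the hypersurface. So $u_i=r_i\nu$ for $\Diamond$ and
$u_i=-r_i\nu$ for $\Box$. Hence $|z-c|$ is determined by the branch, and $z$
lies on one of finitely many spheres or is an offset. By (F2) and (iii), these
points $z$ are dense in $\partial U$ apart from finitely many points.
\end{proof}

\subsection{Inversion at a boundary point}
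Lemma~\ref{lem:regular} does not yet suffice. A planar oval made of four
tangent circular arcs satisfies its conclusions and is not a local ball union.
Mirror symmetry excludes such transitions.

\begin{prop}[The interior]\label{prop:interior}
Near every point, $U$ agrees with a finite union of open balls.
\end{prop}
\begin{proof}
Only points of $\partial U$ need attention, and we move the given point to the
origin. If it is isolated in $Y$, use the balls $B(\pm e_j,1)$. Otherwise let
$\iota(x):=x/|x|^2$, and consider the unbounded set
$Z:=\iota(Y\setminus\{0\})$. We say that a statement holds \emph{far out} if it
holds outside a sufficiently large cube. For a unit vector $\nu$ and $h>0$, the
map $\iota$ exchanges the half-space $\{\ip{x}{\nu}>h\}$ with the open ball
$B(\nu/(2h),1/(2h))$. It therefore suffices to show that, far out, $Z$ is a
finite intersection of half-spaces $\{\ip{x}{\nu}\leq h\}$ with $h>0$.

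\emph{Walls.} Spheres through the origin invert to hyperplanes, and other
spheres invert to bounded sets. By Lemma~\ref{lem:regular}(iii) and (iv), $Z$
is far out a finite union of closed convex polyhedra of dimension $k$. Call a
point of $\partial Z$ \emph{flat of type $(\nu,h)$} if $Z$ agrees near it with
$\{\ip{x}{\nu}\leq h\}$, where $|\nu|=1$. Far out, the flat points are dense in
$\partial Z$ and have finitely many types. Each of these has $h>0$, by
Lemma~\ref{lem:regular}(ii). A type is a \emph{wall} if there is a ray of flat
points of that type. By (F3), far out $\partial Z$ lies in the hyperplanes of
the walls.

\emph{Large empty balls.} An open ball of radius $r_0$ at distance $\delta>0$
from the origin inverts to a ball of radius $r_0/(\delta(2r_0+\delta))$. One
that has the origin on its boundary inverts to a half-space. So
Lemma~\ref{lem:regular}(i) gives:
\begin{itemize}
\item[($*$)] for every $L>0$, far out each point in the closure of
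$\R^k\setminus Z$ lies in a closed ball of radius $L$ whose interior misses
$Z$.
\end{itemize}

\emph{Local convexity.} Near a point $q\in Z$ far out, $Z$ agrees with $q+T$
for a closed cone $T$ with nonempty interior. Let $v\notin T$. For small
$\varepsilon>0$, apply ($*$) with $L=1$ to $q+\varepsilon v$. The centre $b$ of
the ball satisfies $|b-q|\geq1\geq|b-q-\varepsilon v|$, whence
$\ip{b-q}{v}\geq0$. As $\varepsilon\to0$, a limit of the vectors $b-q$ is a
unit vector $\mu$ with $\ip{\mu}{v}\geq0$ and $\ip{\mu}{\cdot}\leq0$ on $T$.
Thus $v\notin\intr\conv T$. So $T$ contains $\intr\conv T$ and is convex. Hence
$Z$ is locally convex far out.

\emph{Rays and walls.} Let $q_0+tv_0$ be a ray of flat points of type
$(\nu,h)$, and let $q+tv$ be a ray in $Z$, with $|v_0|=|v|=1$. We prove three
statements.

(a) $\ip{v}{\nu}\leq0$. At the points $\iota(q_0+tv_0)$, the balls of
Lemma~\ref{lem:regular}(i) are tangent to the sphere of the wall on its inner
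side. As $t\to\infty$ they converge to the ball of radius $r_0$ about $r_0\nu$.
So $B(r_0\nu,r_0)\subseteq U$, which says that $\ip{x}{\nu}\leq1/(2r_0)$ on
$Z$.

(b) If $v=\pm v_0$, then $\ip{q}{\nu}\leq h$. First let $v=v_0$. The ball given
by ($*$) at $q_0+tv_0$ has centre $q_0+tv_0+L\nu$. If $\ip{q}{\nu}>h$, its
interior contains $q+tv_0$ once $L$ is large, which is impossible. Now let
$v=-v_0$. Then $v_0$ is a two-sided tangent of $Y$ at the origin. The
reflection $g$ in $v_0^\perp$ commutes with $\iota$, so $gq+tv_0\in Z$ for
large $t$ by Lemma~\ref{lem:mirror}. Since $g\nu=\nu$, the first case applies.

(c) In all cases, $\ip{q+tv}{\nu}\leq h$ for large $t$. By (b) we may assume
$v\neq\pm v_0$. For large $M$, the half-space $\Pi:=\{\ip{x}{v+v_0}\geq M\}$
lies far out, and its interior contains tails of both rays. Let $Q$ be the
component of $Z\cap\Pi$ that contains the tail of $q_0+tv_0$. By (F4) it is a
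convex polyhedron. It has dimension $k$ and lies in $\{\ip{x}{\nu}\leq h\}$,
since it agrees with this half-space near a point of the ray.

Let $F$ range over the facets of $Q$ that are not contained in $\partial\Pi$,
and let $\nu_F$ be the outer unit normal. The relative interior of $F$ consists
of flat points. It contains a ray in every recession direction of $Q$ that is
orthogonal to $\nu_F$.

The vector $v_0$ is a recession direction of $Q$. If $v$ were not, the last
recession direction $v_1$ on the segment from $v_0$ to $v$ would satisfy
$\ip{v_1}{\nu_F}=0<\ip{v}{\nu_F}$ for some $F$. This contradicts (a) for the
type of $F$. So $\ip{v}{\nu_F}\leq0$ for every $F$. If the inequality is
strict, $q+tv$ eventually satisfies the inequality of $F$. If it is an
equality, the same follows from (b) for the type of $F$. Hence $q+tv\in Q$ for
large $t$, and (c) follows.

\emph{Conclusion.} Let $P$ be the intersection of the half-spaces
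$\{\ip{x}{\nu}\leq h\}$ of all walls. By (c) and (F3), $Z\subseteq P$ far out.
Also, $\intr P$ misses $\partial Z$ far out. Two rays in $\intr P$ whose
directions are not opposite are joined by segments in $\intr P$ arbitrarily far
out. So both are eventually in $Z$, or both are eventually outside $Z$. At
least one ray of $\intr P$ lies in $Z$, because $\intr Z$ is unbounded.

If the recession cone of $P$ is not a line, two rays with opposite directions
can be compared through a third. Then every ray of $\intr P$ is eventually in
$Z$, and $Z=P$ far out by (F3). If the recession cone is a line, there are just
two directions. Then far out $Z$ is either $P$ or $P\cap\{\ip{x}{v}\leq1\}$ for
a unit vector $v$ on that line. In every case $Z$ has the required form.
\end{proof}

\subsection{Boundary points that belong to the window}\label{subsec:boundary}
\begin{lem}[Finitely many further points]\label{lem:finite}
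The set $W\setminus U$ is finite.
\end{lem}
\begin{proof}
Fix an exhausting sequence. Starting from $\varphi$ at the origin, move down
through displacements and connectives, and stop at $p$ or at a bounded
modality. Follow both sides of each disjunction. At a conjunction, pass to a
subsequence on which one conjunct always fails, and follow that conjunct. This
gives finitely many pairs $(\psi,y)$, with $y\notin\psi(S_n)$ for all $n$,
whose sets $A:=y+W_\psi$ cover $W$. We show that each $A\setminus U$ is finite.

If $\psi=p$, then $A$ is a point. If $\psi$ begins with $\Diamond$, then $A$ is
open and misses every $S_n$, so $A\subseteq U$.

Let $\psi=\Box_r\psi'$. Choose $u^n$ with $|u^n|<r$ and
$y+u^n\notin\psi'(S_n)$. We may assume $u^n\to u$. For every $x\in A$, the ball
$B(x+u^n,r)$ lies in $y+u^n+W_{\psi'}$ and misses $S_n$. Therefore
\[
B(x+u,r)\subseteq U\qquad\text{for all }x\in A,
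\]
with one vector $u$ of norm at most $r$. If $A\setminus U$ is infinite, it
contains a smooth arc $\Gamma\subseteq\partial U$ by (F1). Then $|u|=r$, and
$u$ is orthogonal to $\Gamma$ at every point. So $u$ is also orthogonal to its
curvature vectors.

Near a point of $\Gamma$, write $U$ as a finite union of open balls, by
Proposition~\ref{prop:interior}. Choose $z\in\Gamma$ in this neighbourhood such
that each of their spheres either misses $z$ or contains a neighbourhood of $z$
in $\Gamma$. The centres $c$ of the spheres through $z$
satisfy~\eqref{eq:sphere}. For small $\varepsilon>0$, the vector
$v:=\varepsilon u-\kappa$ thus has $\ip{v}{c-z}<0$ for all these centres. So
$z+tv\notin U$ for small $t>0$. But $\ip{v}{u}=\varepsilon r^2>0$, so that
$z+tv\in B(z+u,r)\subseteq U$ for small $t>0$. This is a contradiction.
\end{proof}

\noindent
By Proposition~\ref{prop:interior} and Lemma~\ref{lem:finite}, $W$ is a local
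ball union. The proof of Theorem~\ref{thm:main} is complete.

\subsection{The line and the higher dimensions}
\begin{cor}[Completely additive formulas]\label{cor:additive}
A positive formula is completely additive if and only if it is equivalent to
$\Diamond_Wp$ for a nonempty local ball union $W$. It is then equivalent to a
positive formula without $\Box$. For a positive formula without $\Box$, these
conditions are also equivalent to being element-wise on balls.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:additive}. The window
is nonempty because a positive formula fixes $\R^k$.
\end{proof}

\begin{cor}[Dependence on the dimension]\label{cor:dimension}
\leavevmode
\begin{enumerate}
\item For $k=1$, every completely additive formula with a nonempty window,
positive or not, is equivalent to a disjunctive formula.
\item For $k\geq2$, some completely additive positive formula maps a closed
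ball of positive radius to a set that is not a finite union of balls. It is
equivalent to no disjunctive formula.
\item For $k\geq2$, let $W$ be the nonempty window of a positive formula that
is element-wise on points. If $W$ is closed, it is finite. If $W$ is open and
convex, it is a ball. It is not a shell $\{a<|x|<b\}$ with $a>0$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) The window is bounded and semi-algebraic, hence a finite union of open
intervals and points.

(ii) Take the window $W_\ast$ of Example~\ref{ex:cavity}. For small
$\varepsilon$, the image $D(0,\varepsilon)-W_\ast$ of $D(0,\varepsilon)$ lies
in $B(0,1+\varepsilon)\setminus\{0\}$. Its closure contains the sphere of
radius $1+\varepsilon$. The closure of a ball contained in the image meets this
sphere in at most one point, so finitely many balls cannot fill the image. A
disjunctive formula maps a ball to a finite union of balls.

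(iii) A bounded set with nonempty interior has an infinite boundary, so the
first assertion follows from Lemma~\ref{lem:finite}. Let $W$ be open and
convex. Near a boundary point $z$ it is a finite union of open balls whose
spheres pass through $z$. They are tangent to a supporting hyperplane on the
same side, so one of them contains the others. This ball is determined by $W$
and is locally constant along the connected set $\partial W$. Hence it equals
$W$. Shells are excluded by Lemma~\ref{lem:regular}(ii).
\end{proof}

\section{A Window that Requires Negation}\label{sec:negation}

With negation, the punctured ball lets a formula recognize isolated points.
Around an isolated point it can draw a circular arc and compare the record with
that arc. This gives an element-wise formula outside the scope of
Theorem~\ref{thm:main}.

Let $k\geq2$, and let $\Gamma$ be the part inside $D(0,\frac14)$ of the circle
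$t\mapsto(\sin t,1-\cos t,0,\ldots,0)$.

\begin{thm}[Monotone but not positive]\label{thm:lyndon}
Let $k\geq2$. For all sufficiently large $R$, some formula is equivalent to
$\Diamond_Wp$ with $W=B(0,R)\setminus\Gamma$. This formula is completely
additive, hence monotone. No positive formula agrees with it on all finite
sets.
\end{thm}
\begin{proof}
A positive formula that agreed with $\Diamond_Wp$ on finite sets would be
element-wise on points with window $W$. This contradicts
Lemma~\ref{lem:regular}(iii). It remains to construct the formula. Write
$\psi[\alpha]$ for the result of substituting $\alpha$ for $p$ in $\psi$.

\emph{Drawing the arc.} The formula $\Box_r\Diamond_{2r}p$ has the window
$D(0,r)$. Its conjunction with $\neg\Diamond_rp$ has the sphere of radius $r$
as its window. The arc $\Gamma$ is the intersection of $D(0,\frac14)$, the unit
sphere about $e_2$, and the spheres of radius $\sqrt2$ about $e_2+e_j$ for
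$j\geq3$. So there are formulas $\gamma^+$ and $\gamma^-$ with
$\gamma^\pm(\{x\})=x\pm\Gamma$ and $\gamma^\pm(\emptyset)=\emptyset$. Let
$\ell$ bound their observation radii, and put $L:=2\ell+2$.

By Theorem~\ref{thm:main} there is a formula $\pi$ equivalent to
$\Diamond_{B(0,L)\setminus\{0\}}\,p$. Put
$\iso(\alpha):=\alpha\wedge\neg\pi[\alpha]$. It holds at the points of
$\alpha(S)$ that are at a distance of at least $L$ from all other points of
$\alpha(S)$. Define
\begin{gather*}
\alpha:=\Box_1\Diamond_1p,\qquad
\mathsf{first}:=\alpha\wedge\neg(\Diamond_1\alpha)_{-e_1},\qquad
\mathsf{last}:=\alpha\wedge\neg(\Diamond_1\alpha)_{e_1},\\
\zeta:=\iso\bigl(\gamma^-[\mathsf{first}]\wedge\gamma^-[\mathsf{last}]\bigr),\\
\chi:=\neg\Diamond_1p\ \vee\ \gamma^-[\iso(p)]\ \vee\
\bigl(\zeta\wedge\Box_1(\neg p\vee\gamma^+[\zeta])\bigr).
\end{gather*}

\emph{If $0\in\chi(S)$, then $S\cap B(0,1)\subseteq\Gamma$.} This is clear for
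the first disjunct. If the second holds, $D(0,\ell)$ contains a point $x$ at
which $\iso(p)$ holds, and only one, since $L>2\ell$. Then $0\in x-\Gamma$, so
$x\in\Gamma$ and $S\cap B(0,1)=\{x\}$. If the third holds, the origin is the
only point of $\zeta(S)$ in $B(0,L)$. On $B(0,1)$ the formula $\gamma^+[\zeta]$
then holds exactly on $\Gamma$, and the claim follows.

\emph{If $S\subseteq\Gamma$, then $0\in\chi(S)$.} The first two disjuncts cover
the empty set and the singletons. Let $S$ have at least two points. A point is
outside $\alpha(S)$ exactly when it lies in an open unit ball that misses $S$.
This is so for every point off the unit sphere about $e_2$. It is also so for a
point on this sphere outside the closure $\overline S$: take the externally
tangent unit ball and move it slightly inwards. Hence $\alpha(S)=\overline S$.

The chord of $\Gamma$ from the parameter $t'$ to the parameter $t>t'$ is
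\[
v=2\sin\tfrac{t-t'}2\,\bigl(\cos\tfrac{t+t'}2,\ \sin\tfrac{t+t'}2,\ 0,\ldots,0\bigr).
\]
As $|t|,|t'|<\frac13$, it lies in $B(e_1,1)$ and not in $B(-e_1,1)$. So
$\mathsf{first}$ and $\mathsf{last}$ hold exactly at the first point $x$ and
the last point $y$ of $\overline S$ along $\Gamma$. Moreover, $v$ determines
$t$ and $t'$. Thus $(x-\Gamma)\cap(y-\Gamma)=\{0\}$. It follows that
$\zeta(S)=\{0\}$, and the third disjunct holds at the origin.

\emph{The formula.} Let $R>1$ exceed the observation radius of $\chi$. Cover
$D(0,R)\setminus B(0,1)$ by finitely many open balls that miss $\Gamma$. Let
$V$ be the intersection of their union with $B(0,R)$. This is a local ball
union, so $\Diamond_Vp$ is given by a formula. We take
$\neg\chi\vee\Diamond_Vp$.

If $S$ meets $W$, it meets $V$ or $B(0,1)\setminus\Gamma$, and this formula
holds at $0$. If $S$ misses $W$, then it misses $V$ and
$S\cap B(0,R)\subseteq\Gamma$. By the choice of $R$ we get $0\in\chi(S)$, and
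the formula fails at $0$.
\end{proof}

\section{Discussion: The Scope of Element-wise Evaluation}\label{sec:discussion}

\subsection{Constants and solid elements}\label{subsec:scope}
The formulas of~\cite{zhang} have real algebraic constants. These suffice
whenever $W$ is a local ball union with a presentation over the real algebraic
numbers. For a fixed positive syntax tree, the conditions $W_\varphi=W$ and
$0\notin\varphi(\R^k\setminus W)$ are first-order conditions on the constants.
So a real solution yields an algebraic one. By
Proposition~\ref{prop:additive}(i), complete additivity of a positive formula
with algebraic constants is also decidable, by one call to the model checker
of~\cite[Section~5]{zhang}.

If a positive formula contains $\Box$ and is only element-wise on balls, then
Theorem~\ref{thm:main} determines its action on finite sets. Its action on
solid balls need not be that of its window. For $k\geq2$, consider
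$\Diamond_1p\vee(\Box_1p)_{2e_1}$, whose window is $B(0,1)$. It holds at the
origin on $D(2e_1,1)$, which misses that window. It is nevertheless
element-wise on balls. Indeed, suppose that finitely many closed balls miss
$B(0,1)$ and cover $B(2e_1,1)$. Those that contain $e_1$ are nested, and the
largest of them covers $B(2e_1,1)$ near $e_1$. It thus has radius at least $1$
and contains $B(2e_1,1)$.

\subsection{Open problems}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Negation.} Which windows are defined by arbitrary formulas? Does
negation give a new window that is the interior of its closure, such as a lens
or a shell?
\item \emph{Size.} How do the least size and the least nesting of conjunctions
needed for $\Diamond_Wp$ depend on the geometry of $W$?
\item \emph{Other norms.} Lemma~\ref{lem:guard} rests on uniform convexity,
whereas Section~\ref{sec:descent} uses reflections and rotations. Does
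Theorem~\ref{thm:main} hold for every smooth, strictly convex norm?
\end{enumerate}

\section{Conclusion}
Conjunction is compatible with element-wise evaluation, and for $k\geq2$ it
extends what such evaluation can express. Without negation or variables, the
nonempty windows of element-wise formulas are the bounded sets that are locally
finite unions of open balls and points. Bounded universality adds no nonempty
window. Negation adds windows for $k\geq2$, and thereby separates the monotone
formulas from the positive ones.

\begin{thebibliography}{99}
\bibitem{ajtai} M.~Ajtai and Y.~Gurevich. Monotone versus positive.
\emph{J. ACM} 34 (1987), 1004--1015.
\bibitem{vanbenthem} J.~van Benthem. Program constructions that are safe for
bisimulation. \emph{Studia Logica} 60 (1998), 311--330.
\bibitem{bcy} J.~van Benthem, B.~ten Cate and X.~Yang. When do modal
definability and preservation theorems transfer to the finite?
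arXiv:2603.12171, 2026.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{dvorkin} L.~Dvorkin. Monotonicity versus positivity in modal logics.
arXiv:2602.02837, 2026.
\bibitem{fontaine} G.~Fontaine and Y.~Venema. Some model theory for the modal
$\mu$-calculus: syntactic characterisations of semantic properties.
\emph{Log. Methods Comput. Sci.} 14(1), 2018.
\bibitem{kw} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity
require super-logarithmic depth. \emph{SIAM J. Discrete Math.} 3 (1990),
255--265.
\bibitem{lmv} M.~Longinetti, P.~Manselli and A.~Venturi. On the complements of
union of open balls of fixed radius in the Euclidean space. arXiv:2210.04276,
2022.
\bibitem{lyndon} R.~C.~Lyndon. Properties preserved under homomorphism.
\emph{Pacific J. Math.} 9 (1959), 143--154.
\bibitem{matheron} G.~Matheron. \emph{Random Sets and Integral Geometry}.
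Wiley, 1975.
\bibitem{serra} J.~Serra. \emph{Image Analysis and Mathematical Morphology}.
Academic Press, 1982.
\bibitem{tietze} H.~Tietze. \"Uber Konvexheit im kleinen und im gro{\ss}en und
\"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen.
\emph{Math. Z.} 28 (1928), 697--707.
\bibitem{valentine} F.~A.~Valentine. \emph{Convex Sets}. McGraw-Hill, 1964.
\bibitem{zhang} G.-Q.~Zhang. Spatial Ensemble Logic for biomedical imaging:
geometric element ensembles in Euclidean space. arXiv preprint, November 2026.
\bibitem{zhuang} X.~Zhuang and R.~M.~Haralick. Morphological structuring
element decomposition. \emph{Comput. Vision Graphics Image Process.} 35 (1986),
370--382.
\end{thebibliography}

\end{document}
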